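# Privacy Acts as Heterogeneity: Tight Round–Error Bounds for High-Dimensional Strongly Convex Federated Learning under zCDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) saves communication by letting clients run local iterations. The usual obstacle is the heterogeneity $\Gamma$, the gap between the global optimal value and the average of the local ones. If $\Gamma=0$ and the losses are strongly convex, every client can compute the global minimizer alone.

We show that under Differential Privacy (DP) such clients may still need many rounds. Consider $N\ge2$ clients with $n$ convex $C$-Lipschitz record losses each, a ridge regularizer of strength $\mu$, and $L$-smooth local objectives. Each client guarantees record-level $\rho$-zero-concentrated DP (zCDP) against the server. Put $\kappa=L/\mu\ge2$ and $\Gamma_\rho=C^2d/(\mu Nn^2\rho)$. For large enough $n$ and dimension $d\gtrsim\kappa^8+N\rho$, the minimax excess empirical loss of $R$-round protocols at $\Gamma=0$ is $\Theta(\Gamma_\rho(1+\kappa/R^2))$. The lower bound allows arbitrary local computation and arbitrarily long messages. More generally, the minimax loss is $\Theta((\Gamma+\Gamma_\rho)\kappa/R^2)$ when $R\lesssim\sqrt\kappa$, $\Gamma+\Gamma_\rho\le\mu C^2/L^2$, and the dimension is larger by a factor $1+\Gamma/\Gamma_\rho$. This limits what any adaptive choice of local iterations can achieve.

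## I. Introduction

In federated learning, clients train on their own data and periodically report to a server. Since rounds are expensive, clients perform many local iterations between reports. In differentially private federated learning (DPFL), the reports must also protect individual records. Training is then constrained by both a privacy budget and a number of rounds.

Ling, Fu, Wang, Liu and Chen [1] study this setting for smooth, strongly convex objectives. Their convergence bound involves the privacy noise and the heterogeneity $\Gamma=F^*-\sum_ip_iF_i^*$, where $p_i$ is the weight of client $i$. Their algorithm, ALI-DPFL, uses the bound to choose the number $\tau$ of local iterations in each round. We ask how far such a guarantee can be improved, whether by a better choice of $\tau$ or by any other use of local computation.

The decisive case is $\Gamma=0$. All clients then have the same minimizer, and without privacy one message solves the problem. Standard round lower bounds split an instance so that no client knows the solution, and therefore do not apply.

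We show that the privacy constraint itself acts like an additional heterogeneity
$$\Gamma_\rho=\frac{C^2d}{\mu Nn^2\rho}.\tag{1}$$
Our lower bounds are worst-case statements in the high-dimensional regime (2) below, and the first two contributions concern record-level zCDP against the server.

1. We prove that every $R$-round protocol has excess loss $\Omega(\Gamma_\rho(1+\kappa/R^2))$ on some instance with $\Gamma=0$. Thus $\Omega(\sqrt\kappa)$ rounds are needed for the optimal error, although every client knows the exact answer from the start.
2. We extend the bound to $\Omega((\Gamma+\Gamma_\rho)\kappa/R^2)$ for $R\lesssim\sqrt\kappa$. Both bounds are matched up to absolute constants by one round of complete local training followed by one gradient per round.
3. We show that the lower bounds also cover algorithms built from differentially private stochastic gradient descent (DPSGD) with adaptive local iterations, provided $d\gtrsim NT/\sigma^2$ for $T$ iterations with noise multiplier $\sigma$.

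Section II discusses earlier work and Section III fixes the model. Section IV presents the lower bound and the matching algorithm. Section V treats ALI-DPFL, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. DPFL

**Error rates.** Lowy and Razaviyayn [2] established optimal rates for record-level privacy without a trusted server, and analyzed accelerated noisy gradient methods. Gao et al. [3] obtained optimal rates for heterogeneous convex problems with fewer rounds. Their round count matches a non-private lower bound for a restricted class of algorithms when heterogeneity is high. They leave a rigorous lower bound for private algorithms as future work. Auddy, Peng and Paul [4] prove statistical lower bounds for multi-round private estimators.

**Interaction.** Interaction is necessary for some learning problems under local privacy [5], [6], and it improves rates in private vertical federated regression [7]. Menart and Nikolov [8] bound the number of gradient evaluations made through a private oracle. In our model local computation is free, and every client can solve the global problem exactly.

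### B. Local iterations in FL

**Algorithms and lower bounds.** Wang et al. [9] adapt the number of local iterations to a resource budget, and [1] does so under DP. Arjevani and Shamir [10] prove round lower bounds of order $\sqrt\kappa$ under a structural restriction on the algorithm. They also prove an $\Omega(d^2)$-bit bound for one round. Woodworth, Patel and Srebro [11] give a bound for zero-respecting algorithms whose heterogeneity term vanishes when the clients share a minimizer. Novoselov et al. [12] study oracle complexity under interpolation. To our knowledge, no earlier result forces polynomially many rounds for strongly convex clients that share a minimizer and have unlimited computation.

**Techniques.** We start from Nesterov's path quadratic [13], split between two parties as in [10]. Lemma 3 is a continuous form of pointer chasing [14]. Its proof adapts presampling and density restoration [15], [16], which Mao, Yang and Zhang [17] applied to discrete pointer chasing. The information bounds for zCDP follow Bun and Steinke [18]. Our algorithm combines output perturbation [19] with Lan's accelerated method [20]. The main new step is Lemma 4, which turns the error that privacy forces in flat directions into error in curved directions.

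## III. Preliminaries

Table I lists the main symbols. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ n,\ d$ | Clients, records per client, model dimension |
| $F_i,\ F$ | Local and global objectives |
| $\mu,\ L,\ \kappa$ | Strong convexity, smoothness, and $L/\mu$ |
| $C$ | Bound on a record's gradient |
| $R$ | Communication rounds ($R_s$ in [1]) |
| $\rho$ | Privacy budget |
| $\Gamma,\ \Gamma_\rho$ | Heterogeneity bound, and the quantity (1) |
| $\Pi$ | Transcript |

### A. Differential privacy

**Definition 1** (zCDP [18]). A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D'))\le\rho\alpha$ for all $\alpha>1$ and all datasets that differ by replacing one record. Here $D_\alpha$ is the Rényi divergence.

We use three properties from [18]. Adding $\mathcal N(0,s^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. Budgets add under adaptive composition. Replacing $j$ records changes the output law by at most $\rho j^2$ in KL divergence.

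### B. Federated learning with differential privacy

A record is a loss function $f:\mathbb R^d\to\mathbb R$. Client $i$ holds a list $\mathcal D_i$ of $n$ records, and
$$F_i(w)=\frac\mu2\|w\|^2+\frac1n\sum_{f\in\mathcal D_i}f(w),\qquad F=\frac1N\sum_{i=1}^NF_i.$$
The minimizers are $w_i^*$ and $w^*$, with values $F_i^*$ and $F^*$. The heterogeneity is $F^*-\frac1N\sum_iF_i^*$. It is zero exactly when all $w_i^*$ coincide.

In each round of a protocol, all clients send a message simultaneously. A message may be any measurable function of the sender's data, its private coins, the public coins, and all messages of earlier rounds. Private coins are independent across clients. The transcript $\Pi$ consists of the public coins and all messages, and it determines the output $\hat w$. A protocol is $\rho$-zCDP if its transcript is. In particular, there is no secure aggregation.

### C. Standard facts

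Let $\xi$ be uniform on the unit sphere of $\mathbb R^p$.

- **(F1)** For $\|y\|\le1$ and $\theta>0$, $\Pr[\langle y,\xi\rangle\ge\theta]\le e^{-p\theta^2/2}$ [21].
- **(F2)** The squared norm of the projection of $\xi$ onto a $j$-dimensional subspace has mean $j/p$ and variance at most $2j/p^2$. Hence it is at least $j/(2p)$ with probability at least $1-8/j$.
- **(F3)** A unit sphere in dimension at most $h$ has a $1/4$-net of at most $9^h$ points. For a linear map $M$, we have $\|M\|\le2\max\langle y,Mx\rangle$, where $x,y$ range over such nets [22].
- **(F4)** If an event has probability at most $\beta$ under the product of the laws of $X$ and $Y$, then its probability under their joint law is at most $(I(X;Y)+\log2)/\log(1/\beta)$. This is Fano's inequality.

## IV. The Limits of Local Iterations

Section IV-A states the lower bound and Section IV-B describes the hard instance. Section IV-C gives the matching algorithm. Section IV-D proves its privacy and the information bound behind the lower bound.

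### A. Motivation: a lower bound for DPFL

**Assumption 1.** Every record $f$ is convex and differentiable, with $\|\nabla f\|\le C$ everywhere.

**Assumption 2.** Every $F_i$ is $L$-smooth.

Each $F_i$ is $\mu$-strongly convex by construction. These conditions correspond to the three assumptions of [1]. We bound only the data-dependent part of the gradient, since a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$.

Privacy is required on all datasets satisfying Assumption 1. Define
$$\mathcal E(R,\Gamma)=\inf_{\text{protocols}}\ \sup_{\text{datasets}}\ \mathbb E[F(\hat w)]-F^*.$$
The infimum is over $\rho$-zCDP protocols with $R$ rounds. The supremum is over datasets that satisfy both assumptions and have heterogeneity at most $\Gamma$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\kappa\ge2$ and $\Gamma\ge0$, and suppose that*
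$$\Gamma+\Gamma_\rho\le\frac{\mu C^2}{L^2},\qquad cd\ge N\rho,\qquad cd\ge\kappa^8\Big(1+\frac{\Gamma}{\Gamma_\rho}\Big).\tag{2}$$
*Then*
$$\mathcal E(R,0)\ge c\,\Gamma_\rho\max\Big\{1,\frac{\kappa}{R^2}\Big\}\quad\text{for all }R\ge1,\tag{3}$$
$$\mathcal E(R,\Gamma)\ge c\,(\Gamma+\Gamma_\rho)\frac{\kappa}{R^2}\quad\text{for }1\le R\le c\sqrt\kappa.\tag{4}$$

At $\Gamma=0$, the first condition in (2) says $n\ge\kappa\sqrt{d/(N\rho)}$, and there is no upper limit on $n$.

*Proof Sketch:* All clients have the minimizer $u$, and each has large curvature on one of two subspaces. A constant fraction of all directions are flat for everyone. Moving $u$ in those directions changes few records, so privacy forces the error $e=\hat w-u$ to have a large flat component. This component alone costs order $\Gamma_\rho$.

We then show that $R$ rounds cannot produce a vector concentrated on the flat directions, even for an observer who is told $u$. That observer knows $e$. Hence $e$ must also have curved components, and these cost order $\Gamma_\rho\kappa/R^2$. Appendix A gives the full proof.

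### B. Overview of the hard instance

Fix $R$, put $m=20R+1$, and assume $d\ge800R^2$.

**Step 1: two projections on a path.** Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb R^m$. With $1\le t\le m-1$, define the orthogonal projections
$$a=\frac12\sum_{t\text{ odd}}(\mathbf e_t-\mathbf e_{t-1})(\mathbf e_t-\mathbf e_{t-1})^\top,\qquad b=\frac12\sum_{t\text{ even}}(\mathbf e_t-\mathbf e_{t-1})(\mathbf e_t-\mathbf e_{t-1})^\top.$$
Their sum is half the path Laplacian. It has simple eigenvalues $1-\cos(\pi j/m)$, with eigenvectors $\varphi_j$ for $0\le j<m$. Both $a$ and $b$ vanish on the constant vectors $E_0=\operatorname{span}(\varphi_0)$.

The matrices $a-b$ and $a+b-I$ anticommute, so $a-b$ maps $\varphi_j$ to a multiple of $\varphi_{m-j}$ for $j\ge1$. Thus each plane $E_j=\operatorname{span}(\varphi_j,\varphi_{m-j})$, $1\le j\le10R$, is invariant under $a$ and $b$. Moreover,
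$$a+b\succeq\big(1-\cos(\pi j/m)\big)I\succeq\frac{2j^2}{m^2}I\quad\text{on }E_j.\tag{5}$$

**Step 2: unequal multiplicities.** Put $d_j=\lfloor d/(8j^2)\rfloor$ for $1\le j\le10R$, and $d_0=d-2\sum_{j\ge1}d_j$. Then
$$d_0\ge d/2,\qquad d_j\ge d/(16j^2)\quad(j\ge1).\tag{6}$$
Identify $\mathbb R^d$ with $\bigoplus_{j=0}^{10R}E_j\otimes\mathbb R^{d_j}$. Let $A_0$ and $B_0$ act on the $j$-th summand as $a\otimes I$ and $b\otimes I$. With equal multiplicities only $d/m$ directions would be flat, and the argument would lose a factor $R$.

**Step 3: randomization.** Draw $O$ from the Haar measure on $\mathrm O(d)$. Independently, draw $u$ uniformly from the sphere of radius $r$. Set $A=OA_0O^\top$ and $B=OB_0O^\top$. Let $P_j$ be the projection onto the image of the $j$-th summand under $O$. Note that $AP_0=BP_0=0$.

**Step 4: records.** Assign $M=A$ to $\lceil N/2\rceil$ clients and $M=B$ to the others. Let $\psi(z)=z^2/2$ for $0\le z\le r$, and $\psi(z)=rz-r^2/2$ for $z>r$. Put $n'=\lceil2nLr/C\rceil$. A client's $s$-th record is
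$$f_s(w)=-\mathbf 1_{\{s\le k\}}\frac{n\mu}{k}\langle u,w\rangle+\mathbf 1_{\{s\le n'\}}\frac{n(L-\mu)}{n'}\,\psi\big(\|M(w-u)\|\big).\tag{7}$$
The first term is omitted if $k=0$. The parameters $r$ and $k$ are chosen in Appendix A, with $k,n'\le n$. For $k\ge1$, up to an additive constant,
$$F_i(w)=\frac\mu2\|w-u\|^2+(L-\mu)\,\psi\big(\|M(w-u)\|\big).\tag{8}$$
Every client therefore has the minimizer $u$.

### C. Our algorithm

**Algorithm 1: One local solve, then single gradients**

1. Set $J=\min\{R-1,\lfloor\sqrt\kappa\rfloor\}$.
2. Client $i$ sends $w_i^*+\mathcal N\big(0,\frac{4C^2}{\mu^2n^2\rho}I\big)$. Let $w_0=z_0$ be the average message.
3. For $j=1,\dots,J$, with $\beta_j=2/(j+1)$:
   - Set $y_j=(1-\beta_j)w_{j-1}+\beta_jz_{j-1}$.
   - Client $i$ sends $\nabla F_i(y_j)+\mathcal N\big(0,\frac{4C^2J}{n^2\rho}I\big)$. Let $g_j$ be the average message.
   - Set $z_j=z_{j-1}-\frac{j}{4L}g_j$ and $w_j=(1-\beta_j)w_{j-1}+\beta_jz_j$.
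4. Return $w_J$.

The algorithm does not need to know $\Gamma$.

**Theorem 2.** *Under Assumptions 1 and 2, on every dataset of heterogeneity at most $\Gamma$, Algorithm 1 uses at most $R$ rounds and satisfies*
$$\mathbb E[F(w_J)]-F^*\le66\,(\Gamma+\Gamma_\rho)\max\{1,\kappa/R^2\}.$$

*Proof Sketch:* The first round gives $\mathbb E\|w_0-w^*\|^2\le(2\Gamma+4\Gamma_\rho)/\mu$. The remaining rounds converge at the accelerated rate, and their noise adds at most $2\Gamma_\rho$. See Appendix B.

### D. Privacy analysis

**Theorem 3.** *Under Assumption 1, Algorithm 1 is $\rho$-zCDP.*

*Proof.* Replacing a record changes $\nabla F_i$ by at most $2C/n$ everywhere. By strong convexity, it moves $w_i^*$ by at most $2C/(\mu n)$. The first message therefore costs $\rho/2$, and each of the other $J$ messages costs $\rho/(2J)$. ∎

Theorems 2 and 3 show that (3) and (4) are tight. In particular, under the hypotheses of Theorem 1 with $\Gamma=0$, the optimal error over all round budgets is $\Theta(\Gamma_\rho)$. Reaching error $66\,\Gamma_\rho$ takes $\Theta(\sqrt\kappa)$ rounds.

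The lower bound uses privacy only through the next lemma.

**Lemma 1.** *Let the dataset be a function of random variables $(X,Y)$. Suppose that, for fixed $Y$, only the first $j$ records of each client depend on $X$. Then every $\rho$-zCDP protocol satisfies $I(X;\Pi\mid Y)\le N\rho j^2$.*

*Proof.* Let $\mathcal D,\mathcal D'$ differ in at most $j$ records per client. Obtain $\mathcal D^{(i)}$ from $\mathcal D$ by replacing $\mathcal D_i$ with $\mathcal D_i'$. Given the earlier rounds, the messages of a round are independent, and the law of client $i$'s message depends on the data only through $\mathcal D_i$. The chain rule therefore gives
$$\mathrm{KL}(\Pi_{\mathcal D}\|\Pi_{\mathcal D'})=\sum_{i=1}^N\mathrm{KL}(\Pi_{\mathcal D}\|\Pi_{\mathcal D^{(i)}})\le N\rho j^2.$$
By convexity, the mutual information is at most the supremum of these divergences. ∎

## V. Consequence for ALI-DPFL

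A DPSGD query samples each record with probability $q$, sums the clipped gradients at a chosen point, and adds $\mathcal N(0,\sigma^2C^2I)$. ALI-DPFL makes at most $T$ such queries per client. It also uses a scalar curvature estimate, computed from exact gradients, to select the next $\tau$. The following statement allows for that extra information.

**Corollary 1.** *Consider $R$-round protocols in which each client accesses its data only through at most $T$ adaptive DPSGD queries and through fixed-length side messages. The side messages need not be private, and have total length at most $d/200$ bits over all clients and rounds. Put $\rho=4q^2T/\sigma^2$, so that*
$$\Gamma_\rho=\frac{\sigma^2C^2d}{4\mu NT(qn)^2}.$$
*If $d\ge3200NT/\sigma^2$ and the hypotheses of Theorem 1 hold, then (3) and (4) hold for this class.*

*Proof.* In the setting of Lemma 1, let $j\ge1/q$. Reveal all batch indices, noisy sums and side messages. Given the past and the current batch, a noisy sum is Gaussian. Its mean varies with $X$ by at most $2CZ$, where $Z\sim\mathrm{Bin}(j,q)$ counts the sampled records among the first $j$. The query contributes at most
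$$2\,\mathbb E[Z^2]/\sigma^2\le4q^2j^2/\sigma^2$$
to the mutual information. Hence $I(X;\Pi\mid Y)\le N\rho j^2+d/200$. This also holds for $j=0$.

Appendix A uses Lemma 1 only with $j=0$ or $j\ge\sqrt{d/(800N\rho)}\ge1/q$. Its bounds (12) leave room for the additional $d/200$. ∎

This covers ALI-DPFL when its curvature estimates are sent within that bit budget. Collecting them in separate exchanges only replaces $R$ by $2R$. Thus, in this regime, no rule for choosing $\tau$ removes the round-dependent noise term, even at $\Gamma=0$.

## VI. Conclusion

We determined how accuracy depends on rounds for smooth, strongly convex DPFL under zCDP in the regime (2). The answer is complete at $\Gamma=0$, and covers $R\le c\sqrt\kappa$ for positive $\Gamma$. In both cases the problem behaves as if its heterogeneity were $\Gamma+\Gamma_\rho$. One round of local training already gives all of the worst-case benefit of local computation, up to constants.

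Our hard clients share a minimizer but have different curvature, so the result does not concern identically distributed clients. We have not optimized the exponent in $d\gtrsim\kappa^8$. General $(\epsilon,\delta)$-DP protocols and secure aggregation are not covered.

## Appendix

### A. Proof of Theorem 1

Run any protocol on the random instance of Section IV-B, and write
$$e=\hat w-u,\qquad \mathcal Q(e)=\|Ae\|^2+\|Be\|^2,\qquad \ell=d_{10R}\ge\frac{d}{1600R^2}.$$
Two quantities measure what the transcript reveals:
$$I_1=I(P_0u;\Pi\mid O,\,u-P_0u),\qquad I_2=I(O;\Pi\mid u).$$

#### 1) Key lemmas

**Lemma 2** (Error in flat directions). *If $I_1\le d/100$, then $\|P_0e\|\ge r/4$ with probability at least $0.9$, whatever the number of rounds.*

**Lemma 3** (Long chains). *There is an absolute constant $0<c_1\le1/160$ with the following property. Let $m=20R+1$ and $\ell\ge R^5/c_1$. Let $U=(U_1,\dots,U_{m-1})$ be independent Haar matrices in $\mathrm O(\ell)$, called links. One player holds the odd links and another the even links. They run an $R$-round protocol with $I(U;\Pi)\le c_1\ell^2/R^8$. Let $K_U$ be the orthogonal projection of $(\mathbb R^\ell)^m$ onto*
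$$\{x:\ x_t=U_tx_{t-1}\text{ for }1\le t<m\}.$$
*Then any vector $x$ determined by $\Pi$ satisfies $\|K_Ux\|^2\le\frac12\|x\|^2$ with probability at least $3/4$.*

**Lemma 4** (Error in curved directions). *Suppose the protocol has $R$ rounds, $\ell\ge R^5/c_1$, $I_1\le d/100$ and $I_2\le c_1\ell^2/R^8$. Then, with probability at least $1/2$,*
$$\mathcal Q(e)\ge\frac{r^2}{5120\,m^2}.$$

We first deduce the theorem, taking $c$ sufficiently small. We use two choices of parameters:
$$k=\Big\lfloor\sqrt{d/(200N\rho)}\Big\rfloor,\qquad r=\frac{Ck}{2\mu n};\tag{9}$$
$$k=0,\qquad 4\mu r^2=\Gamma\qquad(\text{used only if }\Gamma\ge\Gamma_\rho).\tag{10}$$
In (9), condition (2) gives $k\ge1$. Hence $k^2\ge d/(800N\rho)$ and
$$\Gamma_\rho/800\le4\mu r^2\le\Gamma_\rho/200.\tag{11}$$

*Admissibility.* In both cases (2) gives $2Lr\le C$, so $k\le n'\le n$. The function $w\mapsto\psi(\|M(w-u)\|)$ is convex, $1$-smooth and $r$-Lipschitz. Each term of (7) therefore has gradient norm at most $C/2$, and Assumptions 1 and 2 hold.

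Under (9), the heterogeneity is zero by (8). Under (10), we have $F_i^*\ge0$ and $F^*\le F(u)=\mu r^2/2$, so the heterogeneity is at most $\Gamma$.

*Information.* Given $O$ and $u-P_0u$, only the first $k$ records depend on $P_0u$, because $MP_0=0$. Given $u$, only the first $n'$ records depend on $O$. We have
$$N\rho k^2\le\frac d{200},\qquad N\rho n'^2\le2N\rho+2\kappa^2d\,\frac{4\mu r^2}{\Gamma_\rho}\le3\kappa^2d\Big(1+\frac{\Gamma}{\Gamma_\rho}\Big).$$
Lemma 1 and (2) now give, with at least $d/200$ to spare,
$$I_1\le\frac d{100},\qquad I_2\le4\kappa^2d\Big(1+\frac{\Gamma}{\Gamma_\rho}\Big)\le\frac{4c\,d^2}{\kappa^6}.\tag{12}$$
If $R\le\sqrt\kappa$, then $I_2\le4cd^2/R^{12}$ and $d\ge R^{16}/c$. So the instance is well defined and Lemma 4 applies.

*Loss.* Each of $A$ and $B$ is held by at least a third of the clients. Also $L-\mu\ge L/2$ and $\psi(z)\ge\frac12\min\{z^2,r^2\}$. The $\psi$-terms thus contribute at least $\frac L{12}\min\{\mathcal Q(e),r^2\}$ to $F(\hat w)$. By Lemma 4, their expected contribution is at least $c_2Lr^2/R^2$ for an absolute constant $c_2>0$.

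With (9), equations (8) and (11) now give (3) for $R\le\sqrt\kappa$. For $R>\sqrt\kappa$, use (9) and the instance built with $m=21$. Lemma 2 and (8) give expected excess loss at least $0.9\,\mu r^2/32$, which completes (3).

If $\Gamma<\Gamma_\rho$, then (4) follows from (3) after decreasing $c$. Otherwise use (10). For $R\le c\sqrt\kappa$,
$$\mathbb E[F(\hat w)-F^*]\ge\frac{c_2Lr^2}{R^2}-\frac{\mu r^2}2\ge\frac{c_2}{8}\cdot\frac{\Gamma\kappa}{R^2}.$$
A bound on the average over instances implies the same bound for the worst instance. ∎

#### 2) Proof of Lemma 2

By (F2) and (6), $\|P_0u\|\ge r/2$ except with probability $16/d$.

Given $O$ and $u-P_0u$, the vector $P_0u$ is uniform on a sphere in dimension $d_0$. For a fixed $w$, the event $\|P_0w-P_0u\|\le\|P_0u\|/2$ requires the cosine of the angle between $P_0w$ and $P_0u$ to be at least $\sqrt3/2$. By (F1), its probability is at most $e^{-3d_0/8}\le e^{-d/6}$.

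Apply (F4) conditionally and average. The same event with $w=\hat w$ has probability at most $0.06+6\log2/d$. Since $d\ge800$, the two failure probabilities sum to at most $0.1$. ∎

#### 3) Proof of Lemma 3

Put
$$\theta=\frac1{200R^2},\qquad\lambda=\frac{\theta^2\ell}{8},\qquad h=\lfloor\lambda/10\rfloor\le\ell/2.$$
We make each player disclose its links on small subspaces, chosen so that the remaining parts stay unpredictable. At any moment, link $t$ has a public subspace $W_t$, initially $\{0\}$, with projection $P_{W_t}$. The matrix $V_t=U_tP_{W_t}$ is public, and we write $D_t=U_t-V_t$. We will always have $\dim W_t\le h$.

**Step 1: tests.** Fix a player. A *test* consists of:

- one of its links $t$ and an index $v$ with $t\le v<m$;
- vectors $x,y\in\mathbb R^\ell$ of norm at most one;
- fixed orthogonal matrices $\hat U_s$ standing in for the other player's links.

Start from $z_{t-1}=x-P_{W_t}x$. For $s=t,\dots,v$, set $z_s=U_sz_{s-1}$ if the player owns link $s$, and $z_s=\hat U_sz_{s-1}$ otherwise. The *value* of the test is $\langle y,z_v\rangle$. Note that $z_t=D_tx$.

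By compactness, there is a finite ordered family $\mathcal T$ of tests with the following property. For every test, some member of $\mathcal T$ has value within $\theta$ of it, for all links and all subspaces.

Let $\nu$ be the law of independent Haar matrices subject to the player's current constraints $U_sP_{W_s}=V_s$. Under $\nu$, the vector $D_tx$ is independent of the other links. It is uniform on a sphere of radius at most one in dimension at least $\ell/2$. By (F1), every test satisfies
$$\nu(\text{value}>\theta)\le e^{-\theta^2\ell/4}=e^{-2\lambda}.\tag{13}$$

**Step 2: the extended protocol.** In each round, a player appends disclosures to its original message. Let $\pi$ be the conditional law of its links, given the extended messages of earlier rounds, the public coins, and what it has said so far in this round.

Call the player *active* while it has had fewer than $h$ hits in total. While it is active and some test in $\mathcal T$ has $\pi(\text{value}>\theta)>e^{-\lambda}$, it takes the first such test and announces whether the value exceeds $\theta$. A positive answer is a *hit*. After a hit, the player also announces $z_t,\dots,z_v$, and adds $z_{s-1}$ to $W_s$ for each of its links $s\in[t,v]$.

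A hit adds at most one dimension to each $W_s$. A test answered negatively cannot be selected again before the next hit. Hence the number of steps is bounded.

Let $H_j$ be the extended transcript after round $j$. Superscript $j$ denotes the state at that time. Each extended message of round $j$ depends only on $H_{j-1}$ and the sender's links and coins. By induction, the two players' links and coins are conditionally independent given $H_j$.

This has the following consequence. Let $t\le v$, and let $x,y$ have norm at most one. Suppose they are determined by $H_j$ and by the links and coins of the player who does not own $t$. Then
$$\Pr\big[\text{the owner of }t\text{ is active after round }j,\ \ \langle y,U_v\cdots U_{t+1}D_t^jx\rangle>2\theta\big]\le e^{-\lambda}.\tag{14}$$
To see this, condition on $H_j$ and on the other player's links and coins. The owner's links still have law $\pi$, and the inner product is the value of a fixed test. If it exceeds $2\theta$, the approximating test in $\mathcal T$ has value above $\theta$. An active player stops only when each such event has probability at most $e^{-\lambda}$. For $j=0$, use (13) instead.

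**Step 3: there are few hits.** Track $\Phi=\mathrm{KL}(\pi\|\nu)\ge0$ for one player. Initially $\Phi=0$, and the other player's messages do not change it.

Let $\Pi_{j-1}$ be the original transcript before round $j$. The player's original message $M_j$ raises $\mathbb E\Phi$ by at most $I(U;M_j\mid H_{j-1})$. Now $H_{j-1}$ contains $\Pi_{j-1}$ and is a function of $(U,\Pi_{j-1})$. Therefore
$$\sum_jI(U;M_j\mid H_{j-1})\le\sum_jI(U;M_j\mid\Pi_{j-1})\le I(U;\Pi).$$

Next consider a selected test. Write $E=\{\text{value}>\theta\}$ and $p=\pi(E)>e^{-\lambda}$. The tuple $Y=(z_t,\dots,z_v)$ determines whether $E$ occurs. Let $g_Y$ be the density of the law of $Y$ under $\pi$ with respect to its law under $\nu$.

After a negative answer, $\nu$ is unchanged and $d\pi/d\nu$ is divided by $1-p$ on $E^c$. After a hit, the new laws are $\pi(\cdot\mid Y)$ and $\nu(\cdot\mid Y)$, so the density is divided by $g_Y(Y)$. The law $\nu(\cdot\mid Y)$ is again the constrained Haar law, because each queried vector is determined by the earlier answers.

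By the log-sum inequality and (13), the expected change of $\Phi$ is
$$(1-p)\log\frac1{1-p}-\mathbb E_\pi[\mathbf 1_E\log g_Y(Y)]\le p-p\log\frac{p}{\nu(E)}\le-p(\lambda-1).$$
Summing over all steps, the expected number of hits is at most $I(U;\Pi)/(\lambda-1)$. The product $h(\lambda-1)$ is of order $\ell^2/R^8$. For small $c_1$, Markov's inequality shows that both players stay active throughout with probability at least $0.9$.

**Step 4: each round extends a disclosed chain by at most two links.** Fix a round $j\ge1$ and a link $t$ with $2\le t\le m-2$. Let $P^-$ be the projection onto the range of $V_{t-1}^j$, and $P^+$ the projection onto $W_{t+1}^j$. Both have rank at most $h$.

These projections are determined by $H_j$. They are also determined by $H_{j-1}$ together with the links and coins of the player who does not own $t$. So (14) with $v=t$ applies at both times. By (F3), for each $i\in\{j-1,j\}$, the probability that the owner is active after round $i$ and $\|P^+D_t^iP^-\|>4\theta$ is at most $9^{2h}e^{-\lambda}\le e^{-\lambda/2}$.

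Discard these at most $2mR$ events, and suppose both players stay active. Since $V_t^j-V_t^{j-1}=D_t^{j-1}-D_t^j$,
$$\|P^+(V_t^j-V_t^{j-1})P^-\|\le8\theta.\tag{15}$$

We claim that every product of $2j+1$ consecutive matrices $V_t^j$ has norm at most $8\theta j^2$. This holds for $j=0$, since $V_t^0=0$.

For $j\ge1$, replace the $2j-1$ interior factors, one at a time, by their versions from round $j-1$. Both versions of the neighbors of $t$ satisfy $V_{t+1}=V_{t+1}P^+$ and $V_{t-1}=P^-V_{t-1}$. So each replacement costs at most $8\theta$ by (15). The two outer factors are contractions. The norm is thus at most
$$8\theta(j-1)^2+8\theta(2j-1)=8\theta j^2,$$
which proves the claim.

**Step 5: conclusion.** Use the state after round $R$. For $0\le s<v<m$,
$$U_v\cdots U_{s+1}=V_v\cdots V_{s+1}+\sum_{t=s+1}^vU_v\cdots U_{t+1}\,D_t\,V_{t-1}\cdots V_{s+1}.$$
Let $x=(x_0,\dots,x_{m-1})$ be the vector in the lemma. The vectors $x_v$ and $V_{t-1}\cdots V_{s+1}x_s$ are determined by $H_R$. Apply (14) to each term after scaling, and discard at most $m^3$ further events. Whenever $v-s\ge2R+1$, we obtain
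$$\langle x_v,U_v\cdots U_{s+1}x_s\rangle\le(8\theta R^2+2\theta m)\|x_v\|\|x_s\|\le\tfrac14\|x_v\|\|x_s\|.$$

The matrix $K_U$ is symmetric, and its $(v,s)$ block is $U_v\cdots U_{s+1}/m$ for $v\ge s$. Hence
$$\|K_Ux\|^2\le\frac1m\sum_{|v-s|\le2R}\|x_v\|\|x_s\|+\frac1{4m}\Big(\sum_s\|x_s\|\Big)^2\le\Big(\frac{4R+1}{m}+\frac14\Big)\|x\|^2\le\frac12\|x\|^2.$$
The total failure probability is at most $0.1+2mRe^{-\lambda/2}+m^3e^{-\lambda}$. Since $\lambda\ge R/(320000\,c_1)$, this is at most $1/4$ for small $c_1$. ∎

#### 4) Proof of Lemma 4

The matrices $A$ and $B$ are strongly dependent, so Lemma 3 does not apply to them directly. We choose a random invariant subspace, unknown to the protocol, on which they are described by independent links.

**Step 1: a random copy of the path.** For $0\le j\le10R$, draw a uniformly random isometry $G_j:\mathbb R^\ell\to\mathbb R^{d_j}$. Draw Haar matrices $S_0,\dots,S_{m-1}\in\mathrm O(\ell)$. All of these are independent of one another and of $(O,u,\Pi)$. Define
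$$G=\bigoplus_jI_{E_j}\otimes G_j:\ \mathbb R^m\otimes\mathbb R^\ell\to\mathbb R^d,\qquad S=\operatorname{diag}(S_0,\dots,S_{m-1}).$$
Then $G$ is an isometry, $A_0G=G(a\otimes I)$ and $B_0G=G(b\otimes I)$. Put
$$O'=O\,\big(GS^\top G^\top+I-GG^\top\big),\qquad U_t=S_tS_{t-1}^\top.$$
The factor in parentheses is orthogonal. By invariance of the Haar measure, $O'$ is independent of $(u,G,S)$. Thus the $U_t$ are independent Haar matrices, independent of $Z=(u,O',G)$.

**Step 2: reduction to two players.** Substitution gives
$$A=O'\Big[G\,S(a\otimes I)S^\top G^\top+A_0(I-GG^\top)\Big]O'^\top,$$
and likewise for $B$. The nonzero blocks of $S(a\otimes I)S^\top$ are
$$\frac12\begin{pmatrix}I&-U_t^\top\\-U_t&I\end{pmat rix},\qquad t\text{ odd}.$$
So, given $Z$, the matrix $A$ depends only on the odd links, and $B$ only on the even links.

Treat $Z$ as public coins. The two players of Lemma 3 can then simulate the two groups of clients in $R$ rounds. Their information cost is
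$$I(U;\Pi\mid Z)\le I(O,G,S;\Pi\mid u)=I_2.$$
The vector
$$x=G^\top O'^\top e=S\,G^\top O^\top e$$
is determined by $(Z,\Pi)$. By Lemma 3, with probability at least $3/4$,
$$\|K_Ux\|^2\le\|x-K_Ux\|^2.\tag{16}$$

**Step 3: averaging over the copy.** The range of $K_U$ is $S(E_0\otimes\mathbb R^\ell)$, and $G^\top$ respects the decomposition into summands. Therefore
$$\|K_Ux\|^2=\|G^\top O^\top P_0e\|^2,\qquad\|x-K_Ux\|^2=\sum_{j\ge1}\|G^\top O^\top P_je\|^2.$$
Recall that $G$ is independent of $(O,e)$. By (F2) and Lemma 2, with probability at least $0.9-8/\ell\ge0.85$,
$$\|K_Ux\|^2\ge\frac{\ell}{2d_0}\|P_0e\|^2\ge\frac{\ell r^2}{32d}.\tag{17}$$
Also $\mathbb E[G_jG_j^\top]=(\ell/d_j)I$. Using (6) and then (5),
$$\mathbb E\big[\|x-K_Ux\|^2\,\big|\,O,e\big]=\sum_{j\ge1}\frac{\ell}{d_j}\|P_je\|^2\le\frac{16\ell}{d}\sum_{j\ge1}j^2\|P_je\|^2\le\frac{8m^2\ell}{d}\mathcal Q(e).$$
By Markov's inequality, with probability at least $0.95$,
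$$\|x-K_Ux\|^2\le\frac{160m^2\ell}{d}\mathcal Q(e).\tag{18}$$
Inequalities (16), (17) and (18) hold together with probability at least $0.55$. They imply $\mathcal Q(e)\ge r^2/(5120m^2)$. ∎

### B. Proof of Theorem 2

Strong convexity gives $F_i(w^*)-F_i^*\ge\frac\mu2\|w_i^*-w^*\|^2$. Average over $i$, apply Jensen's inequality, and add the variance of the averaged noise. This yields
$$\mathbb E\|w_0-w^*\|^2\le r_0^2:=\frac{2\Gamma+4\Gamma_\rho}{\mu}.$$
If $R=1$, smoothness bounds the expected excess loss by $Lr_0^2/2\le2\kappa(\Gamma+\Gamma_\rho)$.

Suppose $R\ge2$. We follow the analysis of [20]. Write
$$\gamma_j=\frac j{4L},\qquad \xi_j=g_j-\nabla F(y_j),\qquad \delta_j=F(w_j)-F^*.$$
The noise $\xi_j$ is centered and independent of the past, with $\mathbb E\|\xi_j\|^2=4\mu\Gamma_\rho J$. Since $w_j-y_j=\beta_j(z_j-z_{j-1})$, smoothness and convexity give
$$\delta_j\le(1-\beta_j)\delta_{j-1}+\beta_j\langle\nabla F(y_j),z_j-w^*\rangle+\tfrac L2\beta_j^2\|z_j-z_{j-1}\|^2.\tag{19}$$
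The update of $z_j$ and Young's inequality give
$$\gamma_j\langle g_j,z_j-w^*\rangle=\tfrac12\|z_{j-1}-w^*\|^2-\tfrac12\|z_j-w^*\|^2-\tfrac12\|z_j-z_{j-1}\|^2,$$
$$-\gamma_j\,\mathbb E\langle\xi_j,z_j-w^*\rangle\le\gamma_j^2\,\mathbb E\|\xi_j\|^2+\tfrac14\mathbb E\|z_j-z_{j-1}\|^2.$$
Multiply (19) by $\gamma_j/\beta_j$ and use $L\beta_j\gamma_j\le1/2$:
$$\frac{j(j+1)}{8L}\mathbb E\delta_j+\frac12\mathbb E\|z_j-w^*\|^2\le\frac{j(j-1)}{8L}\mathbb E\delta_{j-1}+\frac12\mathbb E\|z_{j-1}-w^*\|^2+\gamma_j^2\,\mathbb E\|\xi_j\|^2.$$
Summing over $j\le J$,
$$\mathbb E\delta_J\le\frac{4Lr_0^2}{J^2}+\frac{2\Gamma_\rho J^2}{\kappa}.$$
Finally, $\frac12\min\{R,\sqrt\kappa\}\le J\le\sqrt\kappa$. The right side is therefore at most $64(\Gamma+\Gamma_\rho)\max\{1,\kappa/R^2\}+2\Gamma_\rho$. ∎
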